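# Multiagent Learning in Large Anonymous Games with State and Public Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents in large systems usually carry state, and the distribution of their states need never settle down. We show that in finite anonymous games with Lipschitz payoffs and transitions, learning needs no further structure, provided the system publishes a forecast computed from sampled aggregate statistics. Suppose the population is large enough, and agents change their behavior slowly and have low regret given the forecast. Then play is an approximate Nash equilibrium in most rounds, over a horizon independent of the number $n$ of agents (our bound is exponential or worse in the other parameters). Agents may all differ, their states may be private, the system is never reset, and no payments are made. Any no-regret bandit algorithm can be made to meet the conditions. Conversely, without statistical information, every algorithm needs $n^{\Omega(k)}$ rounds in some game with $k$ states.

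## 1. INTRODUCTION

The designer of a distributed system can rarely tell its users what to do, since the best choice depends on their preferences and on each other. It is natural to let them learn. Kash, Friedman, and Halpern [11] asked for learning procedures that use little information, tolerate noise, and do not slow down as the system grows. They showed that stage learning meets these requirements in large anonymous games without state, provided that approximate best-reply dynamics converge.

Most systems of interest do have state. In a scrip system [5], an agent's willingness to work depends on how much money he holds. In a network, it depends on his backlog. This case was left open in [11], where it was suggested that the game would need some property that keeps the distribution of states well behaved. Much of the later work on learning in mean-field games assumes such a property.

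There are three obstacles. First, learning can cycle even without state. Second, the distribution of states can have several steady states, or be chaotic, even if nobody changes his policy. Third, when agents differ, the future depends on *which* agents are in which states, and aggregate statistics do not reveal this.

In Section 3, we show that all three can be overcome in any finite game with Lipschitz payoffs and transitions. The system samples a bounded number of agents in each round and publishes a forecast of the aggregate for the next few rounds. The forecaster does not know the payoffs or the transition probabilities. The agents need not know them either, nor what the forecast means; they can treat it as a label and learn what works under each label. If the population is large and agents change their behavior slowly, then the forecasts come true on average. If an agent also has low regret, then in most rounds he could gain little by deviating, even if he knew the game and saw the whole system. The time this takes does not depend on the number of agents. Thus, once a forecast is supplied, the informal principle of [11] that learners should be quick to learn and slow to change holds in all of these games.

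The proof rests on one observation. All the nonlinearity in an anonymous game passes through the aggregate. Once the aggregate has been observed, the hidden population evolves by a Markov kernel, and a Markov kernel cannot increase relative entropy. The population can therefore be tracked, however chaotic it is.

In Section 4, we show that some outside information is necessary. In the simulations of [11], statistical information made learning about ten times faster. With state, it can make the difference between a time independent of $n$ and a polynomial in $n$ of arbitrarily high degree.

## 2. RELATED WORK

One approach to learning in large games is to restrict the game. Without state, convergence is known when best-reply dynamics converge [11] and when payoffs are monotone [18]. With state, it is known under contraction assumptions [7, 17], monotonicity [15], and strategic complementarities [1]. Some such restriction is to be expected if the goal is computational efficiency. Yardim, Goldman, and He [19] show that general Lipschitz mean-field games are PPAD-complete, and that over long horizons their solutions can be poor approximations of the finite game. We work directly with the finite game, and do not claim computational efficiency.

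Another approach is search. Regret testing [4] needs no special structure, but it searches the space of strategy profiles, which grows exponentially with the population. Yongacoglu, Arslan, and Yüksel [20] use related ideas in mean-field games and obtain subjective equilibria.

A third approach gives more power to a center. Huang, He, and Krause [9] dispense with monotonicity and contraction, but their learner chooses the policy of the whole population and runs episodes from a fixed initial distribution. Work on steering no-regret learners [16, 21] uses payments. Our center can only make announcements.

The closest work is on public forecasts. That Brouwer's theorem yields self-fulfilling predictions goes back to Grunberg and Modigliani [6]; see Perdomo [14] for a modern treatment. Kakade and Foster [10] showed that play approaches approximate Nash equilibria when players best reply to a common, weakly calibrated forecast, and Foster and Hart [3] developed this further. We take the fixed-point step and the use of randomized rounding from this line of work. There, however, the game has no state, and a player's response is a fixed function of the forecast, computed from his known utility. Here the response depends on hidden states and on learning algorithms that the forecaster does not know. A calibrated forecast can then be right on average and wrong in every round.

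Our tracking step is an exponentiated-gradient update [12] followed by a dynamical model, as in the dynamic mirror descent of Hall and Willett [8]. To our knowledge, no earlier result gives convergence of independent learners in general Lipschitz games with state, without resets, in time independent of the population size.

## 3. THEORETICAL RESULTS

### 3.1 Large Anonymous Games with State

We write $\Delta(X)$ for the set of distributions on a finite set $X$. Norms are $L_1$ norms unless stated otherwise. A *large anonymous game with state* has the following components.

- There are $n$ agents, a finite set $S$ of states, and a finite set $A$ of actions. Initial states are arbitrary.
- A map $o:S\times A\to O$, with $O$ finite, gives the part of an agent's situation that affects others. The *aggregate* $\rho\in\Delta(O)$ of a round is the empirical distribution of $o(s_i,a_i)$. If $o(s,a)=a$, then states are entirely private.
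- After the agents act, a public *shock* $\omega$ is drawn from a fixed distribution $p$ on a finite set $\Omega$, independently of the past. A game without shocks has $|\Omega|=1$.
- Each agent $i$ then receives a payoff in $[0,1]$ with mean $r_i(s_i,a_i,\rho,\omega)$, and a next state with law $P_i(\cdot\mid s_i,a_i,\rho,\omega)$. These draws are independent across agents. Both $r_i$ and $P_i$ are $L$-Lipschitz in $\rho$, where $L\ge1$.
- An agent's *utility from round $\tau$* is $(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathrm{payoff}_{\tau+j}$, where $\gamma\in(0,1)$.

Agents observe their own states and payoffs, and the shocks.

Given algorithms for everyone, the *gain* of agent $i$ in round $\tau$ is the supremum of the increase in his expected utility from round $\tau$ that he can obtain by behaving differently from that round on. Everyone else keeps his algorithm. The deviation may depend on the game and on the entire history of the system. Gains are nonnegative, so if the average gain is at most $\epsilon$, then all but a $\sqrt\epsilon$ fraction of the gains are at most $\sqrt\epsilon$. This is what we mean by an approximate Nash equilibrium in most rounds.

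### 3.2 Stages and Learners

Fix a stage length $H$ and an accuracy $\beta\in(0,1)$, to be chosen in Section 3.4. Put

$$B=(1+L)^H,\qquad w=\left\lceil\Big(\frac{3BH(3+2\ln|S|)}{\beta}\Big)^2\right\rceil,\qquad \eta=\frac{\beta}{60BH^2Lw}.$$

Play is divided into stages $t=0,1,\dots$ of $H$ rounds each. States carry over from one stage to the next. A *flow* is an element of $\Delta(O)^H$. From now on, $\rho_t$ denotes the flow of aggregates in stage $t$, and $\omega_t\in\Omega^H$ denotes its sequence of shocks.

Let $\mathcal H$ be the set of shock sequences of length less than $H$. A *forecast* is an element $c$ of $C=\Delta(O)^{\mathcal H}$. It predicts the aggregate after each possible sequence of shocks in the stage. For $\omega\in\Omega^H$, let $c[\omega]$ be the flow predicted along $\omega$.

A forecast has $d=|\mathcal H||O|$ coordinates. Let $q=\lceil d/\eta\rceil$. Each agent turns the forecast into a *label* $v\in\Lambda=\{0,1/q,\dots,1\}^d$ by rounding each coordinate to an adjacent multiple of $1/q$, independently and without bias. Let $\varphi(c)$ be the law of the label. Then

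$$\|v-c\|\le\eta,\qquad \|\varphi(c)-\varphi(c')\|\le 2q\|c-c'\|. \tag{1}$$

The second inequality holds for each coordinate separately, and hence for the product law.

A *plan* maps the shocks seen so far in the stage, and the current state, to an action. Let $\Pi=A^{\mathcal H\times S}$ be the set of plans. Agent $i$ enters stage $t$ with a *rule* $\sigma_{i,t}:\Lambda\times S\to\Delta(\Pi)$, which may depend on the past in any way. Given his label $v$ and state $s$, he draws a plan from $\sigma_{i,t}(v,s)$ and follows it for the stage. Labels and plans are drawn independently across agents. The distance between two rules is $\|\sigma-\sigma'\|=\max_{v,s}\|\sigma(v,s)-\sigma'(v,s)\|$.

Agent $i$ may attach any fixed value $\psi_i(s)\in[0,1]$ to ending a stage in state $s$. Numbering the rounds of a stage from $0$, his *return from round $h$* is

$$R_h=(1-\gamma)\sum_{l=h}^{H-1}\gamma^{l-h}\,\mathrm{payoff}_l+\gamma^{H-h}\psi_i(s_H)\in[0,1].$$

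**DEFINITION 3.1.** Consider the first $T$ stages.

- Agent $i$ is *$\delta$-slow* if $\sum_{t<T-1}E\|\sigma_{i,t+1}-\sigma_{i,t}\|\le\delta T$.
- Agent $i$ is *$\beta$-quick* if, for every $\kappa:\Lambda\times S\to\Pi$, the average over $t<T$ of $E[R_0^\kappa-R_0]$ is at most $\beta$. Here $R_0$ is his return in stage $t$, and $R^\kappa_0$ is the return he would get by using the plan $\kappa(v,s)$ in that stage only.

The second condition is ordinary external regret, with the label and the state as side information.

Say that a bandit algorithm with arms $\Pi$ has *regret bound* $\mathrm{Reg}$ if its expected regret to any fixed arm over $T$ uses is at most $\mathrm{Reg}(T)$, for all $T$ and all adaptively chosen rewards in $[0,1]$. For example, Exp3 has $\mathrm{Reg}(T)=2\sqrt{T|\Pi|\ln|\Pi|}$ [2, Theorem 3.1]. In the *$M$-fold version* of an algorithm, the agent keeps $M$ instances of it for each pair $(v,s)$. In each stage he picks one of the $M$ relevant instances uniformly at random, follows the plan that it draws, and reports $R_0$ to it.

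**LEMMA 3.2.** *If $M\ge2/\delta$, an agent using the $M$-fold version of an algorithm is $\delta$-slow. He is $\beta$-quick whenever $M|\Lambda||S|\,\mathrm{Reg}(T)\le\beta T$.*

PROOF. The distribution $\sigma_{i,t}(v,s)$ is the average of the distributions of $M$ instances. Only one instance changes in each stage, so the rule moves by at most $2/M$.

For one instance, the stages in which it is used form an adaptive bandit problem, since the returns of all plans can be generated independently of the plan that it draws. Pad this problem to length $T$ with zero rewards. The expected regret of an instance for $(v,s)$ to the arm $\kappa(v,s)$ is then at most $\mathrm{Reg}(T)$. Now sum over the instances. ∎

### 3.3 The Forecaster

The forecaster knows $S,A,O,o,\Omega,L$ and the parameters above. After stage $t$ it sees $\omega_t$ and a flow $\hat\rho_t$ with $E\|\hat\rho_t-\rho_t\|\le\eta$. Sampling $\lceil H^2|O|/\eta^2\rceil$ agents in each round gives this accuracy. It sees nothing else.

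A *model* of an agent is a pair $\theta=(P_\theta,\sigma_\theta)$ consisting of an $L$-Lipschitz transition function and a rule. By the Arzelà–Ascoli theorem, there is a finite set $\Theta$ of models such that every model is within $\eta$ of a member of $\Theta$ in both components, uniformly in all arguments. Put

$$W=w\max\{1,\lceil\ln|\Theta|\rceil\},\qquad \delta=\eta/W,\qquad \lambda=1/(H\sqrt w).$$

Stages are grouped into *blocks* of $w$ stages and *epochs* of $W$ stages.

An *input* is a triple $\iota=(c,f,\omega)$ consisting of a forecast, a flow, and a shock sequence. Given an input, we can simulate a stage for an agent with model $\theta$ who starts in state $s$. He draws a label from $\varphi(c)$ and a plan from $\sigma_\theta$, and in round $h$ he moves according to $P_\theta(\cdot\mid s_h,a_h,f_h,\omega_h)$.

Let $g(\theta,s;\iota)$ be the flow whose $h$th component is the law of $o(s_h,a_h)$ in this simulation. Let $K(\iota)$ be the Markov kernel on $\Theta\times S$ that keeps $\theta$ and moves $s$ to the final state. For a *belief* $x\in\Delta(\Theta\times S)$, define

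$$G_x(\iota)=\sum_{\theta,s}x(\theta,s)\,g(\theta,s;\iota).$$

Changing the kernels of a Markov chain changes the law of its path by at most the sum of the changes in the kernels. Hence

$$\|G_x(c,f,\omega)_h-G_x(c,f',\omega)_h\|\le L\sum_{l<h}\|f_l-f'_l\|. \tag{2}$$

The forecaster maintains a belief $x_t$, and does the following in stage $t$.

1. If an epoch is starting, make $x_t$ uniform. Otherwise, if a block is starting, keep the marginal of $x_t$ on $\Theta$ and make the state uniform and independent of $\theta$.
2. Publish a forecast $c_t$ such that $c_t[\omega]=G_{x_t}(c_t,c_t[\omega],\omega)$ for all $\omega\in\Omega^H$.
3. After the stage, let $\iota_t=(c_t,\hat\rho_t,\omega_t)$. Let $\xi_t$ be the vector of signs of $\hat\rho_t-G_{x_t}(\iota_t)$. Set
$$x'_t(\theta,s)\propto x_t(\theta,s)\exp\big(\lambda\langle\xi_t,g(\theta,s;\iota_t)\rangle\big),\qquad x_{t+1}=x'_tK(\iota_t).$$

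Step 2 is always possible. The $h$th component of $G_x(c,c[\omega],\omega)$ depends on $\omega$ only through the shocks before round $h$, so these components define a new forecast. The resulting map from $C$ to $C$ is continuous by (1) and (2), and has a fixed point by Brouwer's theorem. We take the lexicographically least one.

To analyze the forecaster, we compare $x_t$ with a *reference belief* $y_t$. At the start of each epoch, assign to each agent $i$ a model $\theta_i\in\Theta$ within $\eta$ of $P_i$ and of his current rule. At the start of each block, let $y_t$ be the empirical distribution of the pairs $(\theta_i,s_i)$. Within a block, let $y_{t+1}=y_tK(\iota_t)$.

The forecaster explains the data almost as well as the reference belief does.

**LEMMA 3.3.** *For $T\ge W$, in every run,*
$$\frac1T\sum_{t<T}\|\hat\rho_t-G_{x_t}(\iota_t)\|\le\frac1T\sum_{t<T}\|\hat\rho_t-G_{y_t}(\iota_t)\|+\frac{\beta}{3B}.$$

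PROOF. We follow the relative entropy $\mathrm{KL}(y_t\|x_t)$. Since $\langle\xi_t,g\rangle\in[-H,H]$, Hoeffding's lemma bounds the logarithm of the normalizing constant in step 3 by $\lambda\langle\xi_t,G_{x_t}(\iota_t)\rangle+\lambda^2H^2/2$. Therefore

$$\mathrm{KL}(y_t\|x'_t)-\mathrm{KL}(y_t\|x_t)\le-\lambda\langle\xi_t,G_{y_t}(\iota_t)-G_{x_t}(\iota_t)\rangle+\lambda^2H^2/2 .$$

By the choice of $\xi_t$, the inner product is at least $\|\hat\rho_t-G_{x_t}(\iota_t)\|-\|\hat\rho_t-G_{y_t}(\iota_t)\|$. Applying $K(\iota_t)$ to both beliefs does not increase their relative entropy.

At the start of an epoch, the relative entropy is at most $\ln|\Theta|+\ln|S|$. At the start of any other block, both marginals on $\Theta$ are unchanged and the forecaster's state coordinate becomes uniform. By the chain rule, the new relative entropy is at most that of the marginals plus $\ln|S|$. So it rises by at most $\ln|S|$.

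The first $T$ stages meet at most $2T/W$ epochs and $2T/w$ blocks. Summing, and using that relative entropy is nonnegative, the first average in the statement exceeds the second by at most

$$\frac{\lambda H^2}2+\frac{2\ln|\Theta|}{\lambda W}+\frac{2\ln|S|}{\lambda w}\le\frac{H(3+2\ln|S|)}{\sqrt w}\le\frac\beta{3B}.\qquad∎$$

Next we show that the reference belief explains the data well. The law of large numbers does not apply directly, because the inputs depend on the agents' own random choices. We apply it to all input sequences at once.

Let $\alpha=\eta/(2q|\mathcal H|)$, and fix an $\alpha$-net of $\Delta(O)$ with at most $(1+2/\alpha)^{|O|}$ points. Let $\mathcal J$ be the finite set of sequences of $w$ inputs in which every component of every forecast and flow lies in this net. Put

$$n_0=\big\lceil 2H^2\eta^{-2}\ln\big(2^{H|O|}|\mathcal J|\big)\big\rceil .$$

**LEMMA 3.4.** *If $n\ge n_0$ and all but at most $\eta n$ agents are $\delta$-slow, then*
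$$\frac1T\sum_{t<T}E\|\hat\rho_t-G_{y_t}(\iota_t)\|\le\frac\beta{3B}.$$

PROOF. We use correlated sampling (cf. [13]). To draw from a distribution $\mu$ on a finite set, take a *seed* of independent rate-one exponential variables $e_j$, and output the $j$ that minimizes $e_j/\mu_j$. If the same seed is used for $\mu$ and $\mu'$, both outputs equal $j$ with probability at least $\min(\mu_j,\mu'_j)/\sum_l\max(\mu_l,\mu'_l)$. Summing over $j$, the outputs differ with probability at most $\|\mu-\mu'\|$.

We may assume that every label, plan, and next state in the real system is generated from a fresh seed. Any other randomness is drawn afterwards from its conditional law.

Fix a block, a stage $t$ in it, and the history up to the start of the block. For any input sequence $j$, define the *shadow* of agent $i$ by simulating the model $\theta_i$ on $j$. The shadow starts from $i$'s actual state and uses $i$'s seeds. Let $X_t(j)$ be the empirical flow of the shadows in stage $t$, and let $Y_t(j)$ be its mean. For the forecaster's input sequence $\iota$, we have $Y_t(\iota)=G_{y_t}(\iota_t)$.

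Let $j^*\in\mathcal J$ consist of the actual forecasts, flows, and shocks, with each component of the forecasts and flows rounded separately to the net. We bound three distances.

*From $X_t(j^*)$ to $Y_t(j^*)$.* For fixed $j$, the shadows are independent. So for each sign vector $\xi$, the quantity $\langle\xi,X_t(j)\rangle$ is an average of $n$ independent variables in $[-H,H]$. The sub-Gaussian maximal inequality gives

$$E\max_{j\in\mathcal J}\|X_t(j)-Y_t(j)\|\le H\sqrt{2\ln(2^{H|O|}|\mathcal J|)/n}\le\eta .$$

*From $\rho_t$ to $X_t(j^*)$.* Each component of $j^*$ is determined before the seeds with which it is used. Hence we can bound the chance that agent $i$ first differs from his shadow at a given draw.

- For a label, it is at most $\eta$, by (1).
- For a transition, it is at most $\eta+L\alpha\le2L\eta$.
- For a plan, it is at most $\eta+E D_i$. Here $D_i$ is the largest distance between his rule at the start of the epoch and his rule at any stage of that epoch before $T$.

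So they differ somewhere in the block with probability at most $w(4HL\eta+ED_i)$. Each such agent contributes at most $2H/n$ to the distance between the flows. Writing $\bar D$ for the average of $D_i$ over agents,

$$E\|\rho_t-X_t(j^*)\|\le8H^2Lw\eta+2Hw\,E\bar D .$$

*From $Y_t(j^*)$ to $Y_t(\iota)$.* We now take expectations over the earlier history as well. In each stage, the label laws under $j^*$ and $\iota$ differ by at most $\eta$, and the flows differ by at most $\eta+H\alpha\le2\eta$ in expectation. Summing the changes in the kernels as in (2) gives $E\|Y_t(j^*)-Y_t(\iota)\|\le3HLw\eta$.

Adding these bounds and the sampling error $\eta$, we get

$$E\|\hat\rho_t-G_{y_t}(\iota_t)\|\le13H^2Lw\eta+2Hw\,E\bar D.$$

For a slow agent, the average of $ED_i$ over the stages $t<T$ is at most $W\delta=\eta$. For any agent, $D_i\le2$. So $E\bar D$ averages at most $3\eta$, and the bound averages at most $19H^2Lw\eta\le\beta/(3B)$. ∎

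**THEOREM 3.5.** *If $n\ge n_0$, $T\ge W$, and all but at most $\eta n$ agents are $\delta$-slow, then*
$$\frac1T\sum_{t<T}E\|\rho_t-c_t[\omega_t]\|\le\beta .$$

PROOF. Fix $t$, and let $e=\hat\rho_t-G_{x_t}(\iota_t)$. By step 2,

$$\hat\rho_t-c_t[\omega_t]=e+G_{x_t}(c_t,\hat\rho_t,\omega_t)-G_{x_t}(c_t,c_t[\omega_t],\omega_t).$$

Let $m_h$ be the sum of the norms of components $0,\dots,h$ of the left side, with $m_{-1}=0$. By (2), $m_h\le(1+L)m_{h-1}+\|e_h\|$. Hence $\|\hat\rho_t-c_t[\omega_t]\|\le B\|e\|$. By Lemmas 3.3 and 3.4, the expectation of this averages at most $2\beta/3$. Replacing $\hat\rho_t$ by $\rho_t$ adds at most $\eta\le\beta/3$. ∎

The factor $B$ is the price of sensitive dependence on initial conditions. It is paid over a single stage, and does not compound over the run.

### 3.4 Convergence Theorem

Accurate forecasts turn the game into a family of single-agent problems, one for each label. Fix an agent $i$. For each label $v$, fix a forecast $\bar v\in C$ nearest to $v$. If $v$ was drawn from $\varphi(c)$, then $\|\bar v-c\|\le2\eta$ by (1).

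Define the values that $i$ would have if $\bar v$ were exactly right. For a shock sequence $u$ of length $H$, let $V(u,s)=\psi_i(s)$. For shorter $u$, let $V(u,s)=\max_aQ(u,s,a)$, where

$$Q(u,s,a)=\sum_{\omega\in\Omega} p(\omega)\Big[(1-\gamma)\,r_i(s,a,\bar v(u),\omega)+\gamma\sum_{s'}P_i(s'\mid s,a,\bar v(u),\omega)\,V(u\omega,s')\Big].$$

These values lie in $[0,1]$. In a given stage, write $V_l$ and $Q_l$ for their values at $i$'s label and at his situation in round $l$. Define his *loss from round $h$* as

$$Z_h=\sum_{l=h}^{H-1}\gamma^{l-h}(V_l-Q_l)\ge0 .$$

Finally, let $\zeta_t=L(E\|\rho_t-c_t[\omega_t]\|+\beta)$, computed in the run where nobody deviates.

**LEMMA 3.6.** *Let $n\ge n_0$. Suppose that agent $i$ follows his algorithm until round $h$ of stage $t$, and behaves arbitrarily from that round on. Then, in that stage,*
$$|ER_h-EV_h+EZ_h|\le\zeta_t .$$

PROOF. We first bound the effect of the deviation on the flow. Couple the runs with and without it, using the same plans and shocks. Let $N_l$ be one plus the number of other agents whose states have differed by round $l$. Then $N_h=1$, and the aggregates in round $l$ differ by at most $2N_l/n$.

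An agent who has not yet differed takes the same action in both runs. His next states can be coupled to differ with probability at most $LN_l/n$. Thus $EN_{l+1}\le(1+L)EN_l$, and the two flows differ by at most $2HB/n\le 2HB\eta$ in expectation. Since $2HB\eta+2\eta\le\beta$, the flow $\rho'$ of the deviating run satisfies $L\,E\|\rho'-\bar v[\omega_t]\|\le\zeta_t$.

Now condition on everything up to and including the actions of round $l$. By the Lipschitz assumptions, the conditional mean of $(1-\gamma)\,\mathrm{payoff}_l+\gamma V_{l+1}$ differs from $Q_l$ by at most $L\|\rho'_l-\bar v[\omega_t]_l\|$. Subtract $V_l$ from both, multiply by $\gamma^{l-h}$, and sum over $l\ge h$. The first sum telescopes to $R_h-V_h$, and the second is $-Z_h$. ∎

**THEOREM 3.7.** *Let $\epsilon\in(0,1)$, and set*
$$H=\Big\lceil\frac4{\epsilon(1-\gamma)}\Big\rceil,\qquad\beta=\frac{\epsilon\gamma^H}{18L}.$$
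*Run the forecaster in any large anonymous game with state that has $n\ge n_0$ agents, for $T\ge W$ stages. If all but at most $\eta n$ agents are $\delta$-slow, then every $\beta$-quick agent has average gain at most $\epsilon$ over the first $TH$ rounds. The quantities $\eta,\delta,W,n_0$ depend only on $|S|,|A|,|O|,|\Omega|,L,\gamma$, and $\epsilon$.*

PROOF. Let $i$ be $\beta$-quick. By Theorem 3.5, the average of $\zeta_t$ is at most $2L\beta$. Below, $Z_h$ refers to the run without deviations.

Let $\kappa(v,s)$ be a plan that always maximizes $Q$ for the label $v$. This plan has zero loss. Applying Lemma 3.6 with $h=0$, once to this plan and once to $i$'s actual behavior, gives

$$E[R_0^\kappa-R_0]\ge EZ_0-2\zeta_t.$$

Since $i$ is quick, the average of $EZ_0$ over the stages is at most $\beta+4L\beta\le5L\beta$.

Now consider any deviation that starts in round $h$ of stage $t$. It does not affect $V_h$, and its loss is nonnegative. By Lemma 3.6, it raises $ER_h$ by at most

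$$EZ_h+2\zeta_t\le\gamma^{-h}EZ_0+2\zeta_t. \tag{3}$$

In either run, the utility from that round differs from $R_h$ by at most $\gamma^{H-h}$. So the gain is at most (3) plus $2\gamma^{H-h}$. Averaging over $h$ and $t$ gives at most

$$9L\beta\gamma^{-H}+\frac2{H(1-\gamma)}\le\epsilon .\qquad∎$$

**COROLLARY 3.8.** *Fix the parameters of Theorem 3.7 and a function $\mathrm{Reg}(T)=o(T)$. There is a $T_0$, independent of $n$, with the following property. If $n\ge n_0$, the forecaster is run, and each agent uses the $\lceil2/\delta\rceil$-fold version of some bandit algorithm with regret bound $\mathrm{Reg}$, then for all $T\ge T_0$ every agent has average gain at most $\epsilon$ over the first $T$ stages.*

PROOF. Combine Lemma 3.2 with Theorem 3.7. ∎

Different agents may use different algorithms. The forecaster is a deterministic function of the statistics $\hat\rho_t$ and the shocks, so the system could equally publish the statistics and leave the computation to the agents.

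## 4. LEARNING WITHOUT STATISTICAL INFORMATION

Say that algorithms use *no statistical information* if each agent's action depends only on his own states, actions, and payoffs so far, on his index, on $n$ and the round number, and on randomness that is independent of the game. This randomness may be shared.

**THEOREM 4.1.** *Fix $m\ge1$ and $\gamma$, and let $n$ be sufficiently large. For any algorithms that use no statistical information, and any $T\le n^{m/13}$, there is a game in which the gain, averaged over the agents and the first $T$ rounds, is at least $1/3$. The game has identical agents, $2m$ states, two actions, no shocks, and $L=32m$. The bound holds even if deviations are restricted to fixed sequences of actions.*

The last sentence shows that the deviator does not need to observe anything; it is enough that he knows the game. The idea of the proof is that a Lipschitz map can store a long random sequence at a fine scale, and then magnify it one bit at a time.

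PROOF. Let $T^*=\lfloor n^{m/13}\rfloor$ and $k=\lfloor\frac13\log_4n\rfloor$. Encode a string $u\in\{0,1\}^k$ as

$$\mathrm{val}(u)=\frac12+\frac14\sum_{l=1}^k(2u_l-1)4^{-l}.$$

If two strings first differ in position $l$, their values differ by between $4^{-l}/3$ and $2\cdot4^{-l}/3$.

Draw independent fair bits $b_0,b_1,\dots$. Cut the window $b_\tau,\dots,b_{\tau+mk-1}$ into $m$ consecutive strings of length $k$, and let $z_\tau\in\mathbb R^m$ be the vector of their values. Two windows at different positions are equal with probability $2^{-mk}\le2^mn^{-m/6}$. Since $2/13<1/6$, the points $z_0,\dots,z_{2T^*}$ are distinct with probability $1-o(1)$. We construct the game in that case; otherwise we use any game with the stated parameters.

*The game.* Take two of these points, and let $l$ be the earliest position at which any of their $m$ strings differ. Their distance in the maximum norm is at least $4^{-l}/3$. Advancing time shifts each string one place to the left, so the successors agree before position $l-1$. Hence

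$$\|z_{\tau+1}-z_{\tau'+1}\|_\infty\le8\|z_\tau-z_{\tau'}\|_\infty .$$

Let $U_\tau$ be the maximum-norm ball of radius $4^{-k}/12$ about $z_\tau$. The radius is at most a quarter of the distance between any two centers. So the map that sends all of $U_\tau$ to $z_{\tau+1}$, for each $\tau\le 2T^*$, is $16$-Lipschitz in the maximum norm. Extend each of its coordinates to $\mathbb R^m$ with the same constant (McShane's extension), and truncate to $[1/4,3/4]$. Call the result $\Psi$.

Let $S=O=\{1,\dots,m\}\times\{0,1\}$, $A=\{0,1\}$, and $o(s,a)=s$. For $z\in[0,1]^m$, let $\mu(z)$ give probability $z_j/m$ to $(j,1)$ and $(1-z_j)/m$ to $(j,0)$. For an aggregate $\rho$, let $z(\rho)_j=m\rho(j,1)$.

Every agent's next state has law $\mu(\Psi(z(\rho)))$, whatever his state and action. Action $1$ pays $\frac12+24(z(\rho)_1-\frac12)$, truncated to $[0,1]$, and action $0$ pays one minus this. Transitions and payoffs are $32m$-Lipschitz. Initial states are drawn independently from $\mu(z_0)$.

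*An ideal process.* Suppose that $z(\rho)\in U_\tau$ in round $\tau$. Then $z(\rho)_1$ is at least $1/48$ above $1/2$ if $b_\tau=1$, and at least $1/48$ below it otherwise. So action $b_\tau$ pays $1$, the other action pays $0$, and the next states have law $\mu(z_{\tau+1})$.

In the *ideal process*, the states in round $\tau$ are independent draws from $\mu(z_\tau)$, and an agent is paid $1$ if he plays $b_\tau$ and $0$ otherwise. The real process agrees with it until $z(\rho)$ first misses its ball. By Hoeffding's inequality, this has probability at most $2m\exp(-n^{1/3}/(72m^2))$ in each round. So the two processes agree through round $2T^*$ with probability $1-o(1)$. This event does not depend on anyone's actions.

*What a learner knows.* Consider round $\tau$ of the ideal process, and fix all the bits other than $b_\tau$. An agent's earlier payoffs are determined by his actions and by earlier bits. His only evidence about $b_\tau$ is therefore his own states.

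Over time, $b_\tau$ occupies each position of each of the $m$ strings at most once. When it is in position $l$, flipping it changes the law of that round's state by $4^{-l}/(2m)$ in total variation. These changes sum to at most $1/6$. So the agent plays $b_\tau$ with probability at most $(1+1/6)/2=7/12$.

Thus, on average over the bits, each agent's utility from any round $\tau<T$ is at most $7/12+o(1)$. Here we use that the rounds after $2T^*$ have total weight at most $\gamma^{T^*}$. The fixed sequence $b_\tau,b_{\tau+1},\dots$ earns $1-o(1)$. Some choice of the bits therefore gives average gain at least $5/12-o(1)\ge1/3$. ∎

Each agent in this game forgets his own state in a single round. So assuming that individual states mix quickly does not avoid the lower bound. Corollary 3.8 applies to the same games, with a horizon that does not depend on $n$.

## 5. DISCUSSION

### Games without State

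Take $|S|=|\Omega|=1$, $O=A$, $H=1$, $\gamma=1/2$, and $\psi_i=0$. Then $R_0$ is half of the payoff, and (3) shows that the gain from a one-round deviation averages at most $18L\beta$. With $\beta=\epsilon/(18L)$ and Exp3, this takes $(|A|L/\epsilon)^{O(|A|)}$ rounds and a population polynomial in $|A|$, $L$, and $1/\epsilon$.

This covers mixed equilibria, arbitrarily many types, and games whose best-reply dynamics cycle. It does not subsume the theorem of [11], which needs no forecast and controls every late stage rather than most stages.

### Running Time

Without shocks, $n_0$ is $((1+L)/\gamma)^{O(H)}$ times a polynomial in $|O|$ and $\log|S|$. Using Exp3 and the usual grid covers for $\Theta$, the horizon $T_0$ is exponential in a polynomial in $H$, $|S|$, $|A|$, $|O|$, $\log L$, and $\log(1/\gamma)$. With shocks, it is doubly exponential in $H$. The forecaster must also solve a fixed-point problem in every stage.

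These bounds are not practical. Their point is that the number of agents does not appear in the horizon. We do not know how far they can be improved.

### Equilibrium Selection

Theorem 3.7 holds for all end-of-stage values $\psi_i$, but these values can affect which equilibrium is reached.

Consider a scrip system with an infinite population, in which half of the agents hold one dollar and the rest hold none. An agent without money may volunteer, and is then hired with probability $1/2$. An agent with money is served with probability equal to the fraction $f_l$ of the population who volunteer in round $l$. Being hired pays $0$, being served pays $1$, and any other round pays $a$, where $0<a<\gamma/2$. With correct forecasts, the value $(1-\gamma)y_l$ of a dollar satisfies

$$y_l=\gamma y_{l+1}+f_l(1-a-\gamma y_{l+1})-\tfrac12\max(0,\gamma y_{l+1}-a).$$

If $y_H=1/2$, backward induction gives trade in every round. If $y_H=0$, it gives no trade at all. Both are equilibria of the infinite-horizon game. Finding a general method that reaches an efficient equilibrium remains open.

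### Model Assumptions

We assume that agents share the stage boundaries and see the same forecast. We also assume that transitions are independent given the aggregate and the shock. In a scrip system, this means that money is conserved only in expectation. It would be useful to extend the result to exact matching, and to agents who each see only a private sample of the population.

### Unexpected and Byzantine Behavior

Theorem 3.5 does not require anyone to learn. Any number of agents may keep a fixed rule, or slowly pursue goals unrelated to their payoffs, without affecting the guarantee for the others. In addition, an $\eta$ fraction of the agents may choose a new rule in every stage, in collusion and with full knowledge of the system. The forecaster discards its belief in every epoch, so a corrupted belief does not outlast the epoch.

## 6. CONCLUSION

We have shown that learning in finite Lipschitz anonymous games with state does not require the distribution of states to be well behaved. Given a suitable public forecast, a large population of slowly changing, low-regret learners is close to equilibrium in most rounds, over a horizon that does not depend on its size. Without statistical information, the time needed can be a polynomial in the population size of arbitrarily high degree. A designer who cannot choose a well-behaved game can still make it learnable by measuring the aggregate and publishing a forecast.
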